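\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newtheorem{assumption}{A}

\newcommand{\PARIS}{\texttt{PARIS}}
\newcommand{\PPG}{\texttt{PPG}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\err}{\mathsf{e}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\hel}{\mathsf{h}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}[1]{\textbf{A}\ref{#1}}

\begin{document}

\title{Learning without rapid mixing: {\PARIS} particle Gibbs\\ for high-dimensional lattice models with bounded interactions}
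\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The {\PARIS} particle Gibbs (\PPG) sampler estimates smoothed additive functionals in state-space models and supplies the gradients for likelihood-based learning. Its existing guarantees rest on the mixing time of the sampler, which can be exponential in the state dimension. We show that learning does not require rapid mixing. We consider models whose $d$ coordinates interact locally on a lattice, or on any hyperfinite graph of bounded degree, with local densities bounded above and below. The interactions may be arbitrarily strong. The {\PPG} is started from a random path and applied to one coordinate at a time, with any number $N\geq2$ of particles. We prove three results, each with a number of sweeps that depends neither on $d$ nor on the horizon $t$. First, for every data record, the mean output is close to a law of small relative entropy per site with respect to the smoothing distribution. On a $D$-dimensional lattice the error after $k$ sweeps is $\mathcal{O}((\log k)^{-1/D})$. This rate is optimal, and the result fails on expanders. Second, for data generated by a continuous model on a compact space with identifiable observations, a single run recovers the Bayes-optimal smoother in mean square per site, on average over the rate at which observations are missing. Third, for every data record and a smooth parametrisation, score ascent with a constant step size comes close to an approximately stationary point of the exact log-likelihood, up to an error that vanishes as $td\to\infty$.
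\end{abstract}

\section{Introduction}

\emph{Particle Gibbs samplers} \cite{ADH,Whi} turn a particle filter into a Markov kernel that preserves the smoothing distribution of a hidden Markov model. The \emph{{\PARIS} particle Gibbs} (\PPG) sampler of \cite{CMO,source} combines this kernel with the {\PARIS} smoother of \cite{OW}, so that each iteration also returns a Rao--Blackwellized estimate of an additive functional. Since the score is the smoothed expectation of such a functional, the {\PPG} can drive a gradient method for the likelihood. In \cite{source}, the bias and mean-squared error of the estimator are bounded, and the expected squared gradient after $n$ updates is shown to be $\mathcal{O}(\log n/\sqrt n)$. These results need a number of particles of order $t\rho^2$, where $t$ is the horizon and $\rho$ is the strong mixing constant of the model. Typically, $\rho$ is exponential in the dimension $d$ of the state.

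The dependence on $t$ has been studied closely. Following \cite{LSV}, it is proved in \cite{KLSV} that particle Gibbs with backward sampling mixes in $\mathcal{O}(\log t)$ iterations once $N$ exceeds a threshold depending on $\rho$. Less is known about $d$. Dimension-free bounds hold for local particle filters \cite{RvHa} and for related smoothing and learning methods \cite{FS,NI} when the coordinates interact weakly, and for random-walk versions of conditional SMC when the model factorises \cite{FT}. The analyses of learning in \cite{You,LL,source} likewise start from an ergodicity estimate for the sampler. This route is closed when the interactions are strong. The posterior may then undergo a phase transition \cite{RvHb}, and the sampler may need $\exp(\Omega(d))$ sweeps to mix.

In this paper we show that the {\PPG} learns in this regime too. We assume that the local densities are bounded above and below, by arbitrary constants, and that the interaction graph can be cut into pieces of bounded size by removing few vertices. Lattices and planar graphs of bounded degree have this property. We apply the {\PPG} to one coordinate at a time, as in the blocked samplers of \cite{MG}, from a random initial path. With two particles a sweep costs $\mathcal{O}(td)$, and a number of sweeps independent of $t$ and $d$ achieves the following.
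\begin{enumerate}[label=(\arabic*),leftmargin=*,nosep]
\item For any data, the mean of the estimator lies, up to a small error per site, between the exact smoothed expectations of two slightly tilted models (Theorem~\ref{thm:main}).
\item For data drawn from the model, under continuity and identifiability conditions and on average over the missing-data rate, the estimator approaches the Bayes-optimal smoother (Theorem~\ref{thm:state}).
\item For any data, smooth local factors and large $td$, score ascent comes close to a point where the exact normalised score is small (Theorem~\ref{thm:learn}). Normalised log-likelihood ratios can also be estimated (Corollary~\ref{cor:ratio}).
\end{enumerate}
To our knowledge, these are the first dimension-free guarantees for particle Gibbs smoothing and learning that allow interactions of arbitrary strength. Their price is a slow worst-case rate. In Theorem~\ref{thm:main} this rate is optimal on lattices, and the condition on the graph cannot be dropped (Proposition~\ref{prop:sharp}).

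Our proofs use the second law of thermodynamics in place of mixing. The relative entropy to the target cannot increase, so most iterations dissipate little of it. The key estimate (Lemma~\ref{lem:production}) shows that a {\PPG} iteration which dissipates little entropy is locally in equilibrium, whatever $N$ and $t$. Arguments of this kind go back to \cite{Hol} for the stochastic Ising model, and were used for slowly mixing samplers in \cite{BCESZ,LMRRW}. For learning, we use the free energy of \cite{NH}, see also \cite{KLJ}, as a Lyapunov function. We control the dependence between parameter and path by mutual information, in the spirit of \cite{RZ}, so that no Lipschitz property of the kernel is needed. For smoothing, the closest result we know is \cite{EM}, where specially designed local algorithms are shown to be nearly optimal on amenable graphs given a little side information. One can indeed approximate our models by cutting them into independent blocks. Our results concern the exact sampler, which has no block size to choose.

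Section~\ref{sec:background} introduces the model. Section~\ref{sec:ppg} describes the sampler and states the smoothing results, and Section~\ref{sec:learning} treats parameter learning. Section~\ref{sec:examples} gives an example and the lower bounds. The proofs are in the appendix.

\paragraph{Notation.}
All spaces are standard Borel. We write $\mu h=\int h\,\mathrm d\mu$, $\KL(\cdot\|\cdot)$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information. For a law $R$ on a product space, $R(x_B\mid x_F)$ is the conditional law of the coordinates in $B$ given those in $F$. A function is \emph{$1$-Lipschitz} if it changes by at most $1$ when one coordinate is changed. The distance $\W(R,R')$ is the least expected \emph{fraction} of differing coordinates over all couplings of $R$ and $R'$.

\section{Background}
\label{sec:background}

\subsection{Hidden Markov models with local interactions}

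Let $\cV$ be the vertex set of an undirected graph with $d$ vertices. Let $\cN(v)$ consist of $v$ and its neighbours, and suppose that $|\cN(v)|\leq\Delta$. The hidden state $X_s=(X_s^v)_{v\in\cV}$ takes values in $\mathsf E^{\cV}$, where $\mathsf E$ carries a probability measure $\nu$. The initial law is $\nu^{\cV}$, and the transition density with respect to $\nu^{\cV}$ is $\prod_v m_s^v(x_s,x_{s+1}^v)$. The likelihood of the observations at time $s$ is proportional to $\prod_v g_s^v(x_s)$. Both $m_s^v$ and $g_s^v$ depend on $x_s$ only through its coordinates in $\cN(v)$.

Fix a horizon $t\geq1$. We call the elements of $\Lambda=\{0,\dots,t\}\times\cV$ \emph{sites}, and we put $\Lambda'=\{0,\dots,t-1\}\times\cV$. With $q_s^v=g_s^vm_s^v$, the joint-smoothing distribution is
\begin{equation}\label{eq:pi}
\pi(\mathrm dx)\propto p(x)\,\nu^{\Lambda}(\mathrm dx),\qquad p(x)=\prod_{(s,v)\in\Lambda'}q_s^v(x_s,x_{s+1}^v).
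\end{equation}
We wish to estimate $\pi h$ for bounded additive functionals $h(x)=\sum_{s<t}\tilde h_s(x_s,x_{s+1})$.

\begin{assumption}[bounded local factors]\label{a:bounded}
There is $c>0$ such that all $g_s^v$ and $m_s^v$ take values in $[e^{-c},e^{c}]$.
\end{assumption}

For $d=1$ this is the strong mixing assumption of \cite{source} with constants uniform in time. For general $d$ it allows $\rho$ to be exponential in $d$. We never assume that $c$ is small.

\subsection{Hyperfinite graphs}

\begin{assumption}[hyperfiniteness]\label{a:graph}
For every $\eps\in(0,1/2]$ one can remove at most $\eps d$ vertices and split the others into groups of at most $S(\eps)$ vertices, in such a way that no set $\cN(v)$ meets two groups.
\end{assumption}

Our bounds depend on the graph only through $\Delta$ and the function $S$. By the \emph{lattice case} we mean that $\cV\subset\mathbb Z^D$, $D\geq1$, and that neighbours are at sup-distance at most an integer $r\geq1$. Then one may take $S(\eps)=\lceil 2rD/\eps\rceil^D$: remove slabs of thickness $2r$ with period $\lceil 2rD/\eps\rceil$ in each direction, at the best offsets. Planar graphs of bounded degree admit $S(\eps)=\mathcal O(\eps^{-2})$ \cite{LT}. For $d=1$ one takes $S\equiv1$.

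\section{Coordinatewise {\PARIS} particle Gibbs}
\label{sec:ppg}

\subsection{The algorithm}

Fix $v\in\cV$ and freeze the trajectories of all other coordinates. Under $\pi$, the trajectory $z=x^v_{0:t}$ then has a density proportional to $\prod_{s<t}\mathsf g_s(z_s)\mathsf m_s(z_s,z_{s+1})$, where
\[
\mathsf m_s(z_s,z_{s+1})=m_s^v(x_s,z_{s+1}),\qquad
\mathsf g_s(z_s)=g_s^v(x_s)\prod_{u\in\cN(v)\setminus\{v\}}q_s^u(x_s,x_{s+1}^u).
\]
This is a Feynman--Kac model on $\mathsf E$, to which we apply one {\PPG} iteration with $N\geq2$ particles and $M\geq1$ backward draws. Given particles $\xi_s=\xi_s^{1:N}$, define the proposal densities
\[
\varphi_0\equiv1,\qquad \varphi_{s+1}(\cdot)=\frac{\sum_l\mathsf g_s(\xi_s^l)\,\mathsf m_s(\xi_s^l,\cdot)}{\sum_l\mathsf g_s(\xi_s^l)} .
\]

\begin{algo}[one step]\label{alg:step}
The input is a path $\zeta\in\mathsf E^\Lambda$ and an additive functional $h$.
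\begin{enumerate}[nosep]
\item Draw $v$ uniformly from $\cV$ and freeze the other coordinates of $\zeta$, also inside $h$.
\item For $s=0,\dots,t$, draw $J_s$ uniformly from $\{1,\dots,N\}$, set $\xi_s^{J_s}=\zeta_s^v$, and draw the other $N-1$ particles independently from $\varphi_s$.
\item Set $\beta_0^i=0$. For $s<t$ and $i\leq N$, draw independent indices $l_1,\dots,l_M$, with probabilities proportional to $\mathsf g_s(\xi_s^l)\mathsf m_s(\xi_s^l,\xi_{s+1}^i)$, and set
$\beta_{s+1}^i=M^{-1}\sum_{j=1}^M\{\beta_s^{l_j}+\tilde h_s(\xi_s^{l_j},\xi_{s+1}^i)\}$.
\item Pick a particle at time $t$ uniformly and trace it back along the first indices $l_1$. Replace $\zeta^v$ by this trajectory. Return the new path and $\hat h=N^{-1}\sum_i\beta_t^i$.
\end{enumerate}
\end{algo}

A \emph{sweep} consists of $d$ steps. For $d=1$ it is one iteration of the {\PPG} of \cite{source}. If $h$ is a sum of local terms and $N$, $M$, $\Delta$ are fixed, a sweep costs $\mathcal O(td)$, because each step affects only the terms that involve $v$.

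Write $\zeta_j$ and $\hat h_j$ for the outputs of step $j$. Let $\mathcal G_j$ be generated by all earlier steps and by the vertex, the particles and the \emph{unordered} tuples $\{l_1,\dots,l_M\}$ of step $j$. Given $\mathcal G_j$, the first indices are independent and uniform within their tuples. The recursion for $\beta$ therefore gives
\begin{equation}\label{eq:RB}
\hat h_j=\E[h(\zeta_j)\mid\mathcal G_j].
\end{equation}
Let $K_v$ be the Markov kernel on paths of a step at $v$, and put $K=d^{-1}\sum_vK_v$. If $\zeta_0\sim R_0$, the \emph{roll-out estimator} over $k$ sweeps and its mean are
\[
\Pi_k(h)=\frac1{kd}\sum_{j=1}^{kd}\hat h_j,\qquad \E\,\Pi_k(h)=\bar R_kh,\qquad \bar R_k=\frac1{kd}\sum_{j=1}^{kd}R_0K^j .
\]

\subsection{Arbitrary data}

Since $\bar R_k$ may stay far from $\pi$ in total variation, we measure its error by
\[
\err(R)=\inf_{\tilde R}\Big\{\W(R,\tilde R)+\frac{\KL(\tilde R\|\pi)}{|\Lambda|}\Big\}.
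\]
The Gibbs variational principle, $\tilde Rh\leq\log\pi e^h+\KL(\tilde R\|\pi)$, shows that for every $1$-Lipschitz $h$ and $u>0$,
\begin{equation}\label{eq:dual}
u\,Rh\leq\log\pi e^{uh}+\max(1,u)\,|\Lambda|\,\err(R).
\end{equation}

\begin{theorem}\label{thm:main}
Assume \A{a:bounded} and \A{a:graph}. There is a constant $C$, depending only on $c$ and $\Delta$, such that the following holds with $A(\eps)=\eps^{-CS(\eps)}$. For all $t,d,M,k\geq1$, $N\geq2$ and $\eps\in(0,1/2]$, and every initial law with $\KL(R_0\|\pi)\leq\kappa_0|\Lambda|$,
\begin{equation}\label{eq:main}
\err(\bar R_k)\leq C\eps+\sqrt{\frac{A(\eps)\,\kappa_0}{k}} .
\end{equation}
In the lattice case one may take $A(\eps)=\exp(C\eps^{-D})$, with $C$ depending also on $D$ and $r$. Then $\err(\bar R_k)\leq C'(\log k)^{-1/D}$ for $k\geq2$, where $C'$ depends only on $c,\Delta,D,r,\kappa_0$.
\end{theorem}

The choice $R_0=\nu^\Lambda$ gives $\kappa_0=4c$. A burn-in may be added, since it does not increase the relative entropy. From now on, $A(\eps)$ denotes the function in Theorem~\ref{thm:main}.

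\begin{remark}
Theorem~\ref{thm:main} is a backward error bound. Let $h$ be additive and $1$-Lipschitz, and let $\pi^u\propto e^{uh}\pi$. By convexity, $\log\pi e^{uh}\leq u\,\pi^uh$. Hence \eqref{eq:dual}, applied to $\pm h$, gives for $u\in(0,1]$
\[
\frac{\pi^{-u}h}{|\Lambda|}-\frac{\err(\bar R_k)}{u}\;\leq\;\frac{\E\,\Pi_k(h)}{|\Lambda|}\;\leq\;\frac{\pi^{u}h}{|\Lambda|}+\frac{\err(\bar R_k)}{u}.
\]
The bias per site is thus small unless a small tilt of the model changes the exact answer appreciably.
\end{remark}

\subsection{Data generated by the model}

When the data come from the model, we can compare with the exact smoother itself.

\begin{assumption}\label{a:data}
\begin{enumerate}[label=(\roman*),nosep]
\item $\mathsf E$ is a compact metric space, and the $m_s^v$ have a common modulus of continuity.
\item $X$ is drawn from the model, and each site $i\in\Lambda'$ is observed independently with probability $\lambda$. Given $X$, the observations $Y_i$ are independent, with density $g(X_i,\cdot)$ with respect to a probability measure $\mathrm dy$. The factor $g_s^v$ at $i=(s,v)$ is $g(x_i,Y_i)$ if $i$ is observed, and $1$ otherwise.
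\item The function $g$ takes values in $[e^{-c},e^c]$ and is continuous in its first argument. The map $\alpha\mapsto\alpha g=\int g(x,\cdot)\,\alpha(\mathrm dx)$, from probability measures on $\mathsf E$ to laws of observations, is injective.
\end{enumerate}
\end{assumption}

Let $O=(O_i)_{i\in\Lambda'}$ be the data, where $O_i$ is $Y_i$ or a missing-value symbol. For a function $\phi$ on $\mathsf E$, put $\phi_i(x)=\phi(x_i)$. In each step, the statistics \eqref{eq:RB} of all the $\phi_i$ are obtained by one backward pass through the sampled indices.

\begin{theorem}\label{thm:state}
Assume \A{a:bounded}--\A{a:data} and let $R_0=\nu^\Lambda$. For every continuous $\phi:\mathsf E\to[-1,1]$ and every $\eta>0$ there is $k_*$ such that for all $t,d,M\geq1$, $N\geq2$ and $k\geq k_*$,
\[
\int_0^1\frac1{td}\sum_{i\in\Lambda'}\E_\lambda\Big[\big(\Pi_k(\phi_i)-\E_\lambda[\phi(X_i)\mid O]\big)^2\Big]\,\mathrm d\lambda\leq\eta .
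\]
The number $k_*$ depends only on $\eta,\phi,c,\Delta,S,\mathsf E,g$ and the modulus in \A{a:data}(i).
\end{theorem}

In particular, the mean-squared error per site is at most $\sqrt\eta$ outside a set of rates $\lambda$ of measure at most $\sqrt\eta$. No stationarity, filter stability or decay of correlations is assumed. The proof uses compactness and gives no explicit value of $k_*$.

\section{Parameter learning with \PPG}
\label{sec:learning}

We now let the factors depend on $\theta\in\mathbb R^{\mathsf p}$ and return to an arbitrary fixed data record. The normalised log-likelihood, up to a constant, and the normalised complete-data score are
\[
V(\theta)=\frac1{|\Lambda|}\log\int p_\theta\,\mathrm d\nu^\Lambda,\qquad U_\theta(x)=\frac1{|\Lambda|}\nabla_\theta\log p_\theta(x).
\]
The functional $U_\theta$ is additive, and Fisher's identity reads $\nabla V(\theta)=\pi_\theta U_\theta$.

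\begin{assumption}\label{a:smooth}
\A{a:bounded} holds uniformly in $\theta$. The functions $\log q^v_{s,\theta}$ are twice continuously differentiable in $\theta$, with gradient bounded by $L_1>0$ and Hessian bounded in operator norm by $L_2>0$.
\end{assumption}

This assumption concerns the local factors only. It does not make $V$ smooth uniformly in $|\Lambda|$, because the Hessian of $V$ contains a posterior covariance, which can be of order $|\Lambda|$ at a phase transition. It does make $V+L_2\|\cdot\|^2/2$ convex. As is usual for weakly convex functions \cite{DD}, we assess stationarity at the proximal point
\begin{equation}\label{eq:prox}
\theta^+=\operatorname*{arg\,min}_{\theta'}\big\{V(\theta')+L_2\|\theta'-\theta\|^2\big\},\qquad \nabla V(\theta^+)=2L_2(\theta-\theta^+).
\end{equation}
A small value of $\|\nabla V(\theta^+)\|$ means both that $\theta^+$ is nearly stationary and that $\theta$ is close to it.

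For $H\in\mathbb R^{\mathsf p}$, let $[H]$ be obtained by rounding each coordinate towards zero to a multiple of $L_1|\Lambda|^{-1/2}$.

\begin{algo}[score ascent]\label{alg:learn}
Fix $\theta_0$ and a step size $\gamma$, and draw $\zeta_0\sim\nu^\Lambda$. For $j=0,1,\dots$:
\begin{enumerate}[nosep]
\item Apply Algorithm~\ref{alg:step} to $\zeta_j$ and $U_{\theta_j}$ under the parameter $\theta_j$. Call the outputs $\zeta_{j+1}$ and $H_{j+1}$.
\item Toss an independent coin. With probability $1/d$, set $\theta_{j+1}=\theta_j+\gamma[H_{j+1}]$. Otherwise set $\theta_{j+1}=\theta_j$.
\end{enumerate}
\end{algo}

The parameter is updated once per sweep on average. For $d=1$ this is, apart from the rounding, the score ascent of \cite{source} with one {\PPG} iteration per update and a constant step size.

\begin{theorem}\label{thm:learn}
Assume \A{a:graph} and \A{a:smooth}, and let $0<\gamma\leq1/L_2$. For $n\geq1$, let $\varpi$ be uniform on $\{1,\dots,nd\}$ and independent of the algorithm, and put
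\[
\tau=\frac1n+\frac{\mathsf p\log|\Lambda|}{|\Lambda|}.
\]
Then for all $t,d,M\geq1$, $N\geq2$ and $\eps\in(0,1/2]$,
\[
\E\|\nabla V(\theta_\varpi^+)\|^2=4L_2^2\,\E\|\theta_\varpi-\theta_\varpi^+\|^2\leq C\Big(\eps+\sqrt{A(\eps)\tau}+\frac\tau\gamma\Big),
\]
where $C$ depends only on $c,\Delta,L_1,L_2$. In the lattice case with $\gamma=1/L_2$, the best choice of $\eps$ gives a bound of order $(\log(1/\tau))^{-1/D}$ as $\tau\to0$.
\end{theorem}

Thus any prescribed accuracy is reached in a fixed number of sweeps, at total cost $\mathcal O(td)$, for all sufficiently large $td$. If $V$ is $L^V$-smooth, as assumed in \cite{source}, then $\|\nabla V(\theta)\|\leq(1+L^V/(2L_2))\|\nabla V(\theta^+)\|$, and the bound carries over to the iterate itself.

Score ascent is a local method. Its outputs from different starting points can be compared by path sampling, even when the path crosses a phase transition.

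\begin{corollary}\label{cor:ratio}
Assume \A{a:graph} and \A{a:smooth}. Given $\theta,\theta'\in\mathbb R^{\mathsf p}$ and an integer $m\geq1$, put $u=(\theta'-\theta)/m$. Let $\hat V=\sum_{i=0}^{m-1}\langle u,\Pi_k(U_{\theta+iu})\rangle$, where the terms come from independent runs under the parameters $\theta+iu$, each started from $\nu^\Lambda$. Then, for all $\eps\in(0,1/2]$ and with $C$ depending only on $c,\Delta,L_1,L_2$,
\[
\Big(\E\big|\hat V-V(\theta')+V(\theta)\big|^2\Big)^{1/2}\leq C\bigg\{\frac{1+\|\theta'-\theta\|^2}{\sqrt m}+m\Big(\eps+\sqrt{A(\eps)/k}\Big)\bigg\}.
\]
\end{corollary}

\section{Examples}
\label{sec:examples}

\paragraph{A locally connected recurrent network.}
The following is a compact, locally connected analogue of the chaotic network studied numerically in \cite{source}. On the circle $\mathsf E=\mathbb R/\mathbb Z$ and a box $\cV\subset\mathbb Z^D$, let
\[
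X_{s+1}^v=X_s^v+\mathsf w\sum_{u\in\cN(v)}\sin(\theta_{u-v})\sin(2\pi X_s^u)+\sigma Z_{s+1}^v \pmod 1,
\]
with independent standard Gaussian $Z_s^v$. We observe $(\cos2\pi X_s^v,\sin2\pi X_s^v)$ with additive Student noise, and take the law of that noise as $\mathrm dy$. The wrapped Gaussian density and the Student likelihood ratio are bounded above and below, and a compactly supported law is determined by its convolution with the noise. Hence all our assumptions hold for every gain $\mathsf w$ and every $\sigma>0$, with constants independent of $t$ and $d$.

\paragraph{Slow mixing and optimality.}
The next result shows that the models covered by Theorem~\ref{thm:main} need not mix rapidly.

\begin{proposition}\label{prop:sharp}
In both statements below, the models satisfy \A{a:bounded} with fixed $c$ and $\Delta$, the initial laws satisfy $\KL(R_0\|\pi)\leq|\Lambda|$, and $N\geq 2$ and $M\geq1$ are arbitrary.
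\begin{enumerate}[label=(\roman*),nosep]
\item For every $D\geq1$ there is $c'>0$ such that, for all large $k$, some nearest-neighbour model on a box of $\mathbb Z^D$ with $d\leq(\log k)/c'$ has
\[
\err(\bar R_k)\geq c'(\log k)^{-1/D}\qquad\text{and}\qquad\|R_0K^{kd}-\pi\|_{\mathrm{TV}}\geq1/3 .
\]
\item On any family of $3$-regular expanders there are models with $\err(\bar R_k)\geq1/32$ for all large $d$ and all $k\leq e^{d/4}$.
\end{enumerate}
\end{proposition}

\section{Conclusion}

On hyperfinite graphs with bounded local factors, the coordinatewise {\PPG} with two particles attains any fixed accuracy per site, in the senses of Theorems~\ref{thm:main}--\ref{thm:learn}, at a cost linear in the size of the data. This holds even when its mixing time is exponential in the dimension. The results do not cover dense interactions or unbounded Gaussian models, and so they do not cover the experiments of \cite{source} as they stand. We have not shown that the rate in Theorem~\ref{thm:learn} is optimal, and we do not know whether the average over $\lambda$ can be removed from Theorem~\ref{thm:state}.

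\appendix

\section{Entropy dissipation of the \PPG}
\label{app:ppg}

Each factor $q_s^v$ involves at most $\Delta+1$ sites, and each site is involved in at most $\Delta+1$ factors. Put $a=2c(\Delta+1)$. By \A{a:bounded}, the sup norms of the logarithms of the factors involving a given site add up to at most $a$.

For $\varrho\ll\mu$ with density $f$, define
\[
\hel^2(\varrho,\mu)=\Var_\mu\sqrt f=1-(\mu\sqrt f)^2 .
\]
This quantity is convex in $\varrho$, by the reverse Minkowski inequality, and it satisfies the standard bounds $\|\varrho-\mu\|_{\mathrm{TV}}^2\leq\hel^2(\varrho,\mu)\leq\KL(\varrho\|\mu)$. For a law $R$ with $\KL(R\|\pi)<\infty$ and disjoint $B,F\subset\Lambda$, put
\[
\cE(B\mid F)=\E_R\,\hel^2\big(R(x_B\mid x_F),\pi(x_B\mid x_F)\big).
\]
If $F$ contains every site outside $B$ that shares a factor with $B$, then enlarging $F$ leaves $\pi(x_B\mid x_F)$ unchanged. In that case, by convexity,
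\begin{equation}\label{eq:mono}
\cE(B\mid F)\leq\cE(B\mid F')\qquad\text{for }F\subset F'\subset\Lambda\setminus B .
\end{equation}
Finally, the \emph{dissipation} of $R$ is
\[
\cP(R)=\frac1{|\Lambda|}\sum_{v\in\cV}\big\{\KL(R\|\pi)-\KL(RK_v\|\pi)\big\}.
\]

\subsection{One {\PPG} iteration}

\begin{lemma}\label{lem:production}
Assume \A{a:bounded}. Then $\pi K_v=\pi$. Moreover, let $T\subset\{0,\dots,t\}$ contain no two consecutive integers, and put $F_s=\Lambda\setminus\{(s',v):s'\in T,\ s'\leq s\}$. For every $R$ with $\KL(R\|\pi)<\infty$,
\[
\KL(R\|\pi)-\KL(RK_v\|\pi)\geq\tfrac12e^{-2a-c}\sum_{s\in T}\cE\big(\{(s,v)\}\mid F_s\big).
\]
\end{lemma}

\begin{proof}
The step leaves the other coordinates unchanged. By the chain rule we may condition on them and average at the end. Let $\varrho$ and $\mu$ be the conditional densities of $z=x^v_{0:t}$ under $R$ and $\pi$.

\emph{Step 1: reduction to the indices.} Let $P_\varrho$ be the law of the particles $\xi$ and the positions $J$ of the reference, when the reference has density $\varrho$. Then $z=\xi^J$, and $P_\varrho$ has density
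\[
N^{-t-1}\,\frac{\varrho(\xi^J)}{\prod_s\varphi_s(\xi_s^{J_s})}\,\prod_{s,l}\varphi_s(\xi_s^l).
\]
The functions $\varphi_s$ do not depend on $J$. Hence
\begin{equation}\label{eq:index}
P_\mu(J\mid\xi)\propto\frac{\mu(\xi^J)}{\prod_s\varphi_s(\xi_s^{J_s})}\propto\prod_{s<t}\frac{\mathsf g_s(\xi_s^{J_s})\,\mathsf m_s(\xi_s^{J_s},\xi_{s+1}^{J_{s+1}})}{\sum_l\mathsf g_s(\xi_s^l)\,\mathsf m_s(\xi_s^l,\xi_{s+1}^{J_{s+1}})} .
\end{equation}
This is the law of the indices traced back in Algorithm~\ref{alg:step}, so $\pi K_v=\pi$. We have $\KL(P_\varrho\|P_\mu)=\KL(\varrho\|\mu)$, and the new trajectory is generated from $\xi$ alone. By the chain rule and data processing, the relative entropy therefore drops by at least
$\E\,\KL(P_\varrho(J\mid\xi)\|P_\mu(J\mid\xi))$. Here and below, $\E$ refers to $P_\varrho$.

\emph{Step 2: reduction to one time.} Reveal first the indices at the times outside $T$, and then those in $T$ in decreasing order. For $s\in T$, let $T_s$ be the set of times revealed before $s$. The chain rule bounds the drop from below by
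\begin{equation}\label{eq:terms}
\sum_{s\in T}\E\,\KL\big(P_\varrho(J_s\mid\xi,J_{T_s})\,\|\,P_\mu(J_s\mid\xi,J_{T_s})\big).
\end{equation}
Fix $s\in T$. Let $\mu_s$ be the conditional density under $\mu$ of $z_s$ given the rest of $z$, and put $w=\mu_s/\varphi_s$. Since $\mu_s\leq e^{2a}$ and $\varphi_s\geq e^{-c}$, we have $w\leq e^{2a+c}$. The times adjacent to $s$ belong to $T_s$, so \eqref{eq:index} gives
\[
P_\mu(J_s=l\mid\xi,J_{T_s})=\omega_l:=\frac{w_l}{N\bar w},\qquad w_l=w(\xi_s^l),\quad\bar w=\frac1N\sum_lw_l .
\]
Let $\mathcal H=\sigma(\xi_{s-1},z_{T_s})$, with $\xi_{-1}$ void. The vector $\omega$ is determined by $(\mathcal H,\xi_s)$, which in turn is determined by $(\xi,J_{T_s})$. By convexity, the term of index $s$ in \eqref{eq:terms} is at least $\E\,\KL(P_\varrho(J_s\mid\mathcal H,\xi_s)\|\omega)$.

\emph{Step 3: one time.} Let $f\mu_s$ be the density of $z_s$ given $\mathcal H$ under $P_\varrho$, and put $f_l=f(\xi_s^l)$. Given $\mathcal H$ and $z_s$, the index $J_s$ is uniform and the other particles at time $s$ are independent draws from $\varphi_s$. So, given $\mathcal H$, the pair $(\xi_s,J_s)$ has density $N^{-1}f_{J_s}w_{J_s}$ with respect to $\varphi_s^{\otimes N}$ and counting measure. Hence $P_\varrho(J_s=l\mid\mathcal H,\xi_s)\propto\omega_lf_l$, and $\xi_s$ has density $\bar w\sum_l\omega_lf_l$. Using $\KL\geq\hel^2$, we obtain
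\begin{align*}
\E\big[\KL(P_\varrho(J_s\mid\mathcal H,\xi_s)\|\omega)\mid\mathcal H\big]
&\geq\int\bar w\,\Big\{\sum_l\omega_lf_l-\Big(\sum_l\omega_l\sqrt{f_l}\Big)^2\Big\}\,\mathrm d\varphi_s^{\otimes N}\\
&=\int\frac1{2N^2\bar w}\sum_{l\neq l'}w_lw_{l'}\big(\sqrt{f_l}-\sqrt{f_{l'}}\big)^2\,\mathrm d\varphi_s^{\otimes N}\\
&\geq\frac{N-1}{N}\,e^{-2a-c}\,\Var_{\mu_s}\sqrt f .
\end{align*}
Finally, by convexity of $\hel^2$, removing $\xi_{s-1}$ from the conditioning gives $\E\Var_{\mu_s}\sqrt f\geq\E\,\hel^2(\varrho(z_s\mid z_{T_s}),\mu_s)$. Averaged over the frozen coordinates, the right-hand side is $\cE(\{(s,v)\}\mid F_s)$.
\end{proof}

By convexity, $\KL(RK\|\pi)\leq\KL(R\|\pi)-|\Lambda|\cP(R)/d$. Summing along the chain yields
\begin{equation}\label{eq:secondlaw}
\sum_{j\geq0}\cP(RK^j)\leq d\,\frac{\KL(R\|\pi)}{|\Lambda|}.
\end{equation}

\subsection{Cells}
\label{app:cells}

Fix $\eps\in(0,1/2]$, and put $\ell=\lceil1/\eps\rceil\geq2$ and $S=S(\eps)$. The \emph{separator} $\Sigma$ consists of the sites $(s,v)$ such that $v$ is removed in \A{a:graph} or $s\equiv\ell-1\pmod\ell$. Then $|\Sigma|\leq2\eps|\Lambda|$. The other sites split into \emph{cells}, each the product of a maximal time interval and a group of vertices. A cell has at most $\ell S$ sites, and no factor involves two cells. Under $\pi$, the cells are thus independent given $x_\Sigma$.

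\begin{lemma}\label{lem:poincare}
Let $B$ be a cell and let $\mu=\pi(x_B\mid x_\Sigma)$ for some value of $x_\Sigma$. For all $\psi\in L^2(\mu)$,
\[
\Var_\mu\psi\leq A_0\sum_{i\in B}\mu\big[\Var_\mu(\psi\mid x_{B\setminus i})\big],
\]
where $A_0=\exp(2aS+2cS\lceil\log_2\ell\rceil)$. In the lattice case one may take $A_0=\exp(C\eps^{-D})$.
\end{lemma}

\begin{proof}
We use two classical facts about the best constant in this inequality. For a product measure it is at most the largest constant of the components. If the measure is multiplied by $e^\Phi$ and normalised, it changes by a factor at most $\exp(\sup\Phi-\inf\Phi)$, because both sides are built from infima of integrals of squares \cite{HS}.

Deleting the at most $S$ transition densities that link two consecutive time slices of $B$ splits $\mu$ into a product, and costs a factor $e^{2cS}$. After $\lceil\log_2\ell\rceil$ rounds of bisection, only single slices remain. Deleting all the factors of a slice costs $e^{2aS}$ and leaves independent sites, for which the constant is $1$.

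In the lattice case, $B$ lies in a cube of $\mathbb Z^{D+1}$ of side $2^{j_0}\leq C/\eps$, and we bisect in all $D+1$ directions. In a box with sides at most $2^j$, every factor crossing a cut involves one of at most $2r2^{jD}$ sites. Halving all sides therefore costs at most $\exp(4ar(D+1)2^{jD})$. The product over $j\leq j_0$ is at most $\exp(C\eps^{-D})$.
\end{proof}

Let $\Gamma$ be the Markov kernel that redraws all the cells from $\pi(\cdot\mid x_\Sigma)$ and then redraws $x_\Sigma$ from $\nu^\Sigma$. It is used only in the analysis.

\begin{proposition}\label{prop:local}
Assume \A{a:bounded} and \A{a:graph}. With $A(\eps)$ of the form stated in Theorem~\ref{thm:main}, every $R$ with $\KL(R\|\pi)<\infty$ satisfies
\[
R\Gamma\leq e^{8a\eps|\Lambda|}\,\pi,\qquad \W(R,R\Gamma)\leq2\eps+\sqrt{A(\eps)\cP(R)} .
\]
In particular, $\err(R)\leq(8a+2)\eps+\sqrt{A(\eps)\cP(R)}$.
\end{proposition}

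\begin{proof}
Let $\pi^\circ$ be the law obtained from \eqref{eq:pi} by deleting all factors that involve $\Sigma$. Under $\pi^\circ$, the variable $x_\Sigma$ has law $\nu^\Sigma$ and is independent of the rest. The logarithm of the product of the deleted factors is bounded by $a|\Sigma|$ in absolute value. Hence $\pi(x_{\Lambda\setminus\Sigma}\mid x_\Sigma)\leq e^{2a|\Sigma|}\pi^\circ(x_{\Lambda\setminus\Sigma})$ and $\pi^\circ\leq e^{2a|\Sigma|}\pi$. The first claim follows.

List the cells as $B_1,B_2,\dots$, with later time intervals first, and put $C_j=\Sigma\cup B_1\cup\dots\cup B_{j-1}$. Then $\pi(x_{B_j}\mid x_{C_j})=\pi(x_{B_j}\mid x_\Sigma)$. Lemma~\ref{lem:poincare}, applied to the square root of the density of $R(x_{B_j}\mid x_{C_j})$, gives
\[
\cE(B_j\mid C_j)\leq A_0\sum_{i\in B_j}\cE\big(\{i\}\mid C_{j+1}\setminus\{i\}\big).
\]
Let $i=(s,v)\in B_j$, and let $T$ be the set of times congruent to $s$ modulo $\ell$. The sites $(s-\ell,v),(s-2\ell,v),\dots$ lie in cells listed after $B_j$. Thus $C_{j+1}\setminus\{i\}\subset F_s$, in the notation of Lemma~\ref{lem:production}, and \eqref{eq:mono} applies. Using Lemma~\ref{lem:production} for each vertex and each of the at most $\ell$ sets $T$, we get
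\[
\sum_j\cE(B_j\mid C_j)\leq2e^{2a+c}\,\ell A_0\,|\Lambda|\,\cP(R).
\]

Now generate $x\sim R$ by drawing $x_\Sigma,x_{B_1},x_{B_2},\dots$ in turn. At stage $j$, couple $x_{B_j}$ maximally with a draw $x'_{B_j}$ from $\pi(x_{B_j}\mid x_\Sigma)$. Draw $x'_\Sigma$ independently from $\nu^\Sigma$. Then $x'\sim R\Gamma$, and the expected number of differing sites is at most
\[
|\Sigma|+\sum_j|B_j|\sqrt{\cE(B_j\mid C_j)}\leq2\eps|\Lambda|+\Big(\ell S|\Lambda|\sum_j\cE(B_j\mid C_j)\Big)^{1/2}.
\]
This is the second claim with the constant $2e^{2a+c}\ell^2SA_0$, which is at most $A(\eps)$ for a suitable $C$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The function $\err$ is convex. By \eqref{eq:secondlaw}, the average of $\cP(R_0K^j)$ over $1\leq j\leq kd$ is at most $\kappa_0/k$. Proposition~\ref{prop:local} and Jensen's inequality then give \eqref{eq:main}. In the lattice case take $\eps=(2C/\log k)^{1/D}$, so that $A(\eps)=\sqrt k$. If this value exceeds $1/2$, then $k$ is bounded and it suffices to note that $\err\leq1$. \qed

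\section{Bayes-optimal smoothing}

In this appendix $\pi=\pi_O$ is random. For vectors indexed by $\Lambda'$, the norm $|\cdot|_1$ and the inner product $\langle\cdot,\cdot\rangle$ are normalised by $|\Lambda'|$. We write $R\phi=(R\phi_i)_{i\in\Lambda'}$. The next lemma says that, for most $\lambda$, a subexponential change of measure cannot move the posterior marginals.

\begin{lemma}\label{lem:static}
Assume \A{a:bounded}--\A{a:data} and let $\eta\in(0,1/2)$. There are a number $\eps_*>0$, depending only on the quantities listed in Theorem~\ref{thm:state}, and a function $\mathsf r\geq0$, depending on the model, with $\int_0^1\mathsf r(\lambda)\,\mathrm d\lambda\leq4\eta$ and the following property. For every $\lambda\in[\eta,1]$ and every random probability measure $Q$, defined jointly with $O$ and such that $Q\leq e^{\eps_*|\Lambda'|}\pi_O$ almost surely,
\[
\E_\lambda|Q\phi-\pi_O\phi|_1\leq\mathsf r(\lambda)+7\eta .
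\]
\end{lemma}

\begin{proof}
We integrate out time $t$ and work on $\Lambda'$. This removes the last transition factors and preserves the bound on $Q$. Decompose $\Lambda'$ into a separator $\Sigma$ and cells as in Appendix~\ref{app:cells}, for some $\eps\leq\eta$ chosen below. For a site $i$ in a cell $B$, put
\[
f_i^+(x,O)=\pi_O(\phi_i\mid x_\Sigma),\qquad f_i^-(O)=\E[\phi(X_i)\mid O_B],\qquad w_i=|f_i^+-f_i^-| .
\]
The function $w_i$ depends only on $O_B$ and on $x_{\bar B}$, where $\bar B$ consists of $B$ and the sites sharing a factor with it. Let $w=|\Lambda'|^{-1}\sum_{i\notin\Sigma}w_i$ and $\mathsf r(\lambda)=2\E_\lambda w(X,O)$.

\emph{Step 1: the true boundary values matter little.} Let $a_B$ be the sum of $\|\log m_s^v\|_\infty$ over the transition factors that involve both $B$ and $\Sigma$. The law of $X_B$ given $X_\Sigma$ is at most $e^{2a_B}$ times the law obtained by deleting these factors, which does not depend on $X_\Sigma$. Hence $I(X_\Sigma;Y_B)\leq I(X_\Sigma;X_B)\leq2a_B$, and $\sum_Ba_B\leq a|\Sigma|$.

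The quantity $I(X_\Sigma;O_B)$ is the mean of $I(X_\Sigma;Y_F)$ over a Bernoulli$(\lambda)$ subset $F$ of $B$. Differentiating in $\lambda$ and using the chain rule gives the area identity (compare \cite{MMU})
\[
\int_0^1\sum_{i\in B}I(X_\Sigma;Y_i\mid O_{B\setminus i})\,\mathrm d\lambda=I(X_\Sigma;Y_B).
\]
Let $\alpha_i^+$ be the law of $X_i$ given $(X_\Sigma,O_{B\setminus i})$, and let $\alpha_i^-$ be its law given $O_{B\setminus i}$. Summing over the cells,
\begin{equation}\label{eq:area}
\int_0^1\sum_{i\notin\Sigma}\E_\lambda\KL(\alpha_i^+g\,\|\,\alpha_i^-g)\,\mathrm d\lambda\leq4a\eps|\Lambda'| .
\end{equation}
The variables $f_i^\pm$ are obtained from $\alpha_i^\pm$ by a Bayes update with $O_i$. Therefore $\E_\lambda w_i(X,O)\leq\E_\lambda\Psi(\alpha_i^+,\alpha_i^-)$, where, with $g_y=g(\cdot,y)$,
\[
\Psi(\alpha,\alpha')=|\alpha\phi-\alpha'\phi|+e^c\int\Big|\frac{\alpha(\phi g_y)}{\alpha g_y}-\frac{\alpha'(\phi g_y)}{\alpha'g_y}\Big|\,\mathrm dy .
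\]
Both $\Psi(\alpha,\alpha')$ and $\KL(\alpha g\|\alpha'g)$ are continuous on the compact set of pairs of probability measures on $\mathsf E$. The first vanishes on the diagonal, and the second is positive off it. So there is $C_\eta$ with $\Psi(\alpha,\alpha')\leq\eta+C_\eta\KL(\alpha g\|\alpha'g)$. Choose $\eps\leq\eta$ such that $4aC_\eta\eps\leq\eta$. Then \eqref{eq:area} gives $\int_0^1\mathsf r\leq4\eta$.

\emph{Step 2: a draw from $Q$ has the true local statistics.} Let $X'$ be drawn from $Q$. The law of $(X',O)$ is at most $e^{\eps_*|\Lambda'|}$ times that of $(X,O)$. Write $\mathsf O(x,\cdot)$ for the law of $O$ given $X=x$, which is a product measure. By the chain rule,
\[
\E\,\KL\big(\mathrm{Law}(O\mid X')\,\|\,\mathsf O(X',\cdot)\big)\leq\eps_*|\Lambda'| .
\]
Marton's inequality \cite{Mar} states that $\W(\varrho,\mu)^2\leq\KL(\varrho\|\mu)/(2m)$ for a product measure $\mu$ on $m$ coordinates. We can therefore construct $O'$, with law $\mathsf O(X',\cdot)$ given $X'$, that differs from $O$ at an expected fraction at most $\sqrt{\eps_*}$ of the sites.

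Put $\bar w_i(x)=\int w_i(x,o)\,\mathsf O(x,\mathrm do)$. This function is bounded by $2$ and depends on $|\bar B|\leq m_0:=\ell S(\Delta+1)^2$ coordinates. It has a modulus of continuity that does not depend on $i$, $\lambda$, $t$ or $d$. Indeed, $f_i^+$ is a ratio of integrals of boundedly many factors, which are bounded above and below and equicontinuous in $x_\Sigma$, and $x\mapsto g(x,\cdot)$ is uniformly continuous in $L^1$.

By \A{a:data}(iii), no nonzero signed measure annihilates all the functions $x\mapsto\int\psi(y)g(x,y)\,\mathrm dy$ with $\psi$ bounded. These functions are thus dense in $C(\mathsf E)$, and sums of their tensor products are dense in $C(\mathsf E^m)$ for every $m$. By the Arzel\`a--Ascoli theorem there is a constant $C_1$ such that every $\bar w_i$ is within $\eta$, in sup norm, of a function $x\mapsto\E[\psi(Y_{\bar B})\mid X=x]$ with $\|\psi\|_\infty\leq C_1$. Define $\psi_i(O)=\lambda^{-|\bar B|}\psi(Y_{\bar B})$ if all sites of $\bar B$ are observed, and $\psi_i(O)=0$ otherwise. Then
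\[
\|\psi_i\|_\infty\leq C_1\eta^{-m_0},\qquad \sup_x\Big|\int\psi_i(o)\,\mathsf O(x,\mathrm do)-\bar w_i(x)\Big|\leq\eta .
\]
Let $\bar\psi=|\Lambda'|^{-1}\sum_{i\notin\Sigma}\psi_i$. Each site belongs to at most $\Delta+1$ of the sets $\bar B$. Hence changing one coordinate of $O$ changes $w$ and $\bar\psi$ by at most $C_2/|\Lambda'|$, where $C_2$ depends only on the quantities listed in Theorem~\ref{thm:state}. It follows that
\begin{align}
\E w(X',O)&\leq\E w(X',O')+C_2\sqrt{\eps_*}\leq\E\bar\psi(O')+\eta+C_2\sqrt{\eps_*}\notag\\
&\leq\E\bar\psi(O)+\eta+2C_2\sqrt{\eps_*}\leq\E w(X,O)+2\eta+2C_2\sqrt{\eps_*}.\label{eq:match}
\end{align}

\emph{Step 3: conclusion.} The cells are independent given $x_\Sigma$ under $\pi_O$. Therefore
\[
\sum_B\E_Q\KL\big(Q(x_B\mid x_\Sigma)\,\|\,\pi_O(x_B\mid x_\Sigma)\big)\leq\KL(Q\|\pi_O)\leq\eps_*|\Lambda'| .
\]
The Pinsker and Cauchy--Schwarz inequalities give $\sum_{i\notin\Sigma}|Q\phi_i-Qf_i^+|\leq|\Lambda'|\sqrt{2\ell S\eps_*}$. Since $\pi_O\phi_i=\pi_Of_i^+$ and $f_i^-$ does not depend on $x$,
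\[
|Q\phi_i-\pi_O\phi_i|\leq|Q\phi_i-Qf_i^+|+Qw_i+\pi_Ow_i\qquad(i\notin\Sigma).
\]
The sites of $\Sigma$ contribute at most $4\eps\leq4\eta$ to $|Q\phi-\pi_O\phi|_1$. Together with \eqref{eq:match}, this yields
\[
\E_\lambda|Q\phi-\pi_O\phi|_1\leq\mathsf r(\lambda)+6\eta+\big(2C_2+\sqrt{2\ell S}\big)\sqrt{\eps_*}.
\]
It remains to choose $\eps_*$ so that the last term is at most $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:state}]
Fix $\eta\in(0,1/2)$ and $\lambda\geq\eta$, and take $\eps_*$ and $\mathsf r$ from Lemma~\ref{lem:static}. Choose a new $\eps\leq\eta$ with $16a\eps\leq\eps_*$. Let $R$ be a random law with $\KL(R\|\pi_O)<\infty$. Since $|\Lambda|\leq2|\Lambda'|$, Proposition~\ref{prop:local} allows us to apply the lemma to $Q=R\Gamma$. Moreover $|R\phi-Q\phi|_1\leq4\W(R,Q)$. Thus
\begin{equation}\label{eq:anyR}
\E_\lambda|R\phi-\pi_O\phi|_1\leq\mathsf r(\lambda)+15\eta+4\sqrt{A(\eps)\,\E_\lambda\cP(R)} .
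\end{equation}

Include $O$ in the $\sigma$-fields $\mathcal G_j$, and let $e_j=(\E[\phi_i(\zeta_j)\mid\mathcal G_j]-\pi_O\phi_i)_{i\in\Lambda'}$ be the error vector of step $j$. By \eqref{eq:RB}, the mean-squared error per site is at most
\[
\frac2{(kd)^2}\sum_{1\leq j\leq l\leq kd}\E_\lambda\langle e_j,e_l\rangle .
\]
Let $\chi_j$ be $e_j$ with each coordinate rounded towards zero to a multiple of $\eta$. For $l\geq j$, let $R_{j,l}$ be the law of $\zeta_l$ given $(O,\chi_j)$. Then $R_{j,l}=R_{j,j}K^{l-j}$, and
\[
\E_\lambda\langle e_j,e_l\rangle\leq2\eta+\E_\lambda\langle\chi_j,e_l\rangle\leq2\eta+2\,\E_\lambda|R_{j,l}\phi-\pi_O\phi|_1 .
\]
Conditioning on a variable with $m$ possible values raises the expected relative entropy by a mutual information, which is at most $\log m$. The vector $\chi_j$ takes at most $(1+4/\eta)^{|\Lambda|}$ values. Hence $\E_\lambda\KL(R_{j,j}\|\pi_O)\leq\kappa_1|\Lambda|$, with $\kappa_1=4c+\log(1+4/\eta)$. By \eqref{eq:secondlaw}, $\sum_{l\geq j}\E_\lambda\cP(R_{j,l})\leq\kappa_1d$.

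Inserting \eqref{eq:anyR} and using the Cauchy--Schwarz inequality in $l$, we bound the mean-squared error by
\[
4\mathsf r(\lambda)+64\eta+16\sqrt{A(\eps)\kappa_1/k}.
\]
For $\lambda<\eta$ the error is at most $4$. Its integral over $[0,1]$ is therefore at most $84\eta+16\sqrt{A(\eps)\kappa_1/k}$. Since $\eta$ is arbitrary, the theorem follows.
\end{proof}

\section{Learning with \PPG}

Write $\err_\theta$ and $\cP_\theta$ for the quantities associated with $\pi_\theta$. In this appendix $C$ depends only on $c,\Delta,L_1,L_2$.

\begin{lemma}\label{lem:subgrad}
Assume \A{a:smooth}. For every law $R$ and all $\theta,u\in\mathbb R^{\mathsf p}$,
\begin{align}
V(\theta+u)&\geq V(\theta)+\langle u,RU_\theta\rangle-\tfrac12L_2\|u\|^2-C\err_\theta(R),\label{eq:subgrad}\\
\|\nabla V(\theta^+)\|^2&\leq16\|RU_\theta\|^2+C\err_\theta(R).\label{eq:proxbound}
\end{align}
\end{lemma}

\begin{proof}
Let $h=\log p_{\theta+u}-\log p_\theta$. Then $\log\pi_\theta e^h=|\Lambda|\{V(\theta+u)-V(\theta)\}$, and $h/(4a)$ is $1$-Lipschitz. Taylor's formula gives $h\geq|\Lambda|\{\langle u,U_\theta\rangle-L_2\|u\|^2/2\}$. So \eqref{eq:subgrad} follows from \eqref{eq:dual}.

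For $u=\theta^+-\theta$ we have $V(\theta+u)+L_2\|u\|^2\leq V(\theta)$. With \eqref{eq:subgrad}, this gives
\[
\tfrac12L_2\|u\|^2\leq\|u\|\|RU_\theta\|+C\err_\theta(R)\leq\tfrac14L_2\|u\|^2+\|RU_\theta\|^2/L_2+C\err_\theta(R),
\]
and \eqref{eq:proxbound} follows from \eqref{eq:prox}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Let $\mathcal F_j$ be generated by $\theta_0,\dots,\theta_j$ and by the vertices and coins of the first $j$ steps. Because of the rounding, this $\sigma$-field is finite. Let $R_j$ be the law of $\zeta_j$ given $\mathcal F_j$, and define the free energy
\begin{equation}\label{eq:free}
\mathcal L_j=\E\Big[V(\theta_j)-\frac{\KL(R_j\|\pi_{\theta_j})}{|\Lambda|}\Big]
=\frac{\E\log p_{\theta_j}(\zeta_j)-\E\,\KL(R_j\|\nu^\Lambda)}{|\Lambda|}.
\end{equation}
Since $|\log p_\theta|\leq2c|\Lambda|$, we have $\mathcal L_0\geq-2c$ and $\mathcal L_j\leq2c$. We pass from $\mathcal L_j$ to $\mathcal L_{j+1}$ in three stages.

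First, we condition on the new vertex $v$ and move the path. This replaces $R_j$ by $R_jK_v$. By the first form in \eqref{eq:free}, the free energy rises by $\E\cP_{\theta_j}(R_j)/d$.

Second, we condition on the coin and on $\theta_{j+1}$, keeping $\theta_j$ in $\log p_{\theta_j}$. The coin is independent of the path. If it calls for an update, we learn $[H_{j+1}]$. As $\|H_{j+1}\|\leq L_1$ and $|\Lambda|\geq2$, this variable takes at most $(2|\Lambda|^{1/2}+1)^{\mathsf p}\leq|\Lambda|^{2\mathsf p}$ values. By the second form in \eqref{eq:free}, the free energy falls by at most $2\mathsf p\log|\Lambda|/(d|\Lambda|)$.

Third, we replace $\theta_j$ by $\theta_{j+1}$ in $\log p_\theta(\zeta_{j+1})$. By Taylor's formula and \eqref{eq:RB}, the free energy rises by at least
\[
\frac1d\,\E\Big[\gamma\langle H_{j+1},[H_{j+1}]\rangle-\tfrac12L_2\gamma^2\|[H_{j+1}]\|^2\Big]\geq\frac\gamma{2d}\,\E\|[H_{j+1}]\|^2 .
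\]
Here we used $\gamma L_2\leq1$ and $\langle H,[H]\rangle\geq\|[H]\|^2$.

Summing these increments over $j=0,\dots,nd$ and dropping nonnegative terms, we obtain
\begin{equation}\label{eq:budget}
\E\cP_{\theta_\varpi}(R_\varpi)+\frac\gamma2\E\|[H_\varpi]\|^2\leq\frac{4c}n+\frac{4\mathsf p\log|\Lambda|}{|\Lambda|}\leq C\tau .
\end{equation}
Proposition~\ref{prop:local} then gives $\E\,\err_{\theta_\varpi}(R_\varpi)\leq C(\eps+\sqrt{A(\eps)\tau})$.

For $j\geq1$, the $\sigma$-field $\mathcal F_j$ is contained in the one generated by $\mathcal G_j$ and an independent coin. So \eqref{eq:RB} yields $R_jU_{\theta_{j-1}}=\E[H_j\mid\mathcal F_j]$. Also $\|U_{\theta_j}-U_{\theta_{j-1}}\|\leq L_2\|\theta_j-\theta_{j-1}\|\leq\|[H_j]\|$. Hence
\[
\E\|R_jU_{\theta_j}\|^2\leq2\E\|H_j\|^2+2\E\|[H_j]\|^2\leq6\E\|[H_j]\|^2+\frac{4\mathsf pL_1^2}{|\Lambda|}.
\]
By \eqref{eq:budget}, $\E\|R_\varpi U_{\theta_\varpi}\|^2\leq C\tau/\gamma$. The bound now follows from \eqref{eq:proxbound}. In the lattice case, choose $\eps$ such that $A(\eps)=\tau^{-1/2}$.
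\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ratio}]
For $0\leq i\leq m$, let $\bar U_i$ be the mean of $\Pi_k(U_{\theta+iu})$ under the parameter $\theta+iu$. Put $\delta=L_2\|u\|^2/2+C(\eps+\sqrt{A(\eps)/k})$. Theorem~\ref{thm:main} and \eqref{eq:subgrad}, applied with $u$ and $-u$, give
\[
\langle u,\bar U_i\rangle-\delta\leq V(\theta+(i+1)u)-V(\theta+iu)\leq\langle u,\bar U_{i+1}\rangle+\delta .
\]
Summing over $i<m$ shows that the bias of $\hat V$ is at most $m\delta+2L_1\|u\|$. By independence, its variance is at most $mL_1^2\|u\|^2$.
\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}

The mechanism is the classical metastability of the Ising model in a weak field, see \cite{Sch}. Let $\mathsf E=\{-1,1\}$ with $\nu$ uniform. For a coupling $\mathsf J>0$ and a field $b\in[0,1/4]$, set
\[
m_s^v(x,z)=\frac{e^{\mathsf Jx^vz}}{\cosh\mathsf J},\qquad g_s^v(x)=\exp\Big(\frac{\mathsf J}2\sum_{u\in\cN(v)\setminus\{v\}}x^ux^v+bx^v\Big).
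\]
These potentials arise when the spins and the products of neighbouring spins are observed through binary symmetric channels and every reading is $+1$. Call the smoothing distribution $\pi_b$. Its marginal on $\Lambda'$ is the Ising model with free boundary, coupling $\mathsf J$ and field $b$. Put
\[
\mathsf M=\sum_{i\in\Lambda'}x_i,\qquad \mathcal A_0=\{|\mathsf M|\leq td/2\},\qquad\mathcal A_-=\{\mathsf M<-td/2\}.
\]

\paragraph{A bottleneck bound.}
Suppose that $d\geq2$ and $\pi_0(\mathcal A_0)\leq e^{-\mathsf B}$ for some $\mathsf B\in[2,td]$. Take $b=\mathsf B/(4td)$ and $R_0=\pi_b(\cdot\mid\mathcal A_-)$. By symmetry, $\pi_0(\mathcal A_-)\geq1/3$. Hence
\[
\KL(R_0\|\pi_b)\leq\log3+\mathsf B/2\leq|\Lambda|,\qquad\frac{\pi_b(\mathcal A_0)}{\pi_b(\mathcal A_-)}\leq3e^{-\mathsf B/2}.
\]
By invariance, $R_0K^j\leq\pi_b/\pi_b(\mathcal A_-)$ for all $j$. One step changes $\mathsf M$ by at most $2t\leq td$, so the chain cannot leave $\mathcal A_-$ without visiting $\mathcal A_0$. If $18kd\leq e^{\mathsf B/2}$, a union bound therefore gives $R_0K^j(\mathcal A_-)\geq5/6$ for all $j\leq kd$.

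Since $\pi_b(\mathcal A_-)\leq1/2$, we get $\|R_0K^{kd}-\pi_b\|_{\mathrm{TV}}\geq1/3$. We also get $\bar R_k\mathsf M\leq-td/4$. The function $h=-b\mathsf M$ is $1$-Lipschitz, and $\log\pi_be^h=-\log\pi_0e^{b\mathsf M}\leq0$. By \eqref{eq:dual},
\begin{equation}\label{eq:lower}
\err(\bar R_k)\geq\frac{b\,td}{4|\Lambda|}\geq\frac{\mathsf B}{32\,td}.
\end{equation}

\paragraph{Proof of (i).}
Let $\cV=\{1,\dots,t\}^D$, so that $\Lambda'$ is a cube of side $t$ in $\mathbb Z^{D+1}$. We use the following result of \cite{DP}. For Bernoulli percolation on this cube, with parameter close enough to $1$, there is $b_0\in(0,1]$ such that for all large $t$, some cluster contains more than three quarters of the sites with probability at least $1-e^{-b_0t^D}$. (The version for bonds follows from the version for sites, by calling a site open when all its bonds in the positive directions are open.)

The random-cluster representation of $\pi_0$ dominates bond percolation with parameter $\tanh\mathsf J$, and the spins are constant on its clusters \cite{Gri}. For a large fixed $\mathsf J$ we may therefore take $\mathsf B=b_0t^D=b_0d$. Given a large $k$, choose $t=\lceil(4\log k/b_0)^{1/D}\rceil$. Then $d=\mathcal O(\log k)$ and $18kd\leq e^{\mathsf B/2}$, and \eqref{eq:lower} gives $\err(\bar R_k)\geq b_0/(32t)$.

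\paragraph{Proof of (ii).}
Take $t=1$. By expansion, there is $\iota>0$ such that every set $F$ of at most $d/2$ vertices has at least $\iota|F|$ boundary edges. A configuration in $\mathcal A_0$ then has at least $\iota d/4$ edges whose spins disagree. For $\mathsf J\geq4/\iota$, it follows that $\pi_0(\mathcal A_0)\leq2^de^{-\mathsf J\iota d/2}\leq e^{-d}$. We may take $\mathsf B=d$, and \eqref{eq:lower} gives the claim. \qed

\end{document}
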